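# Resampling the Excess-Mass Ellipsoid in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The excess-mass ellipsoid can be approximated by fitting ellipsoids to subsets of $d+1$ observations, inflating them, and keeping the best. We find how much excess mass this algorithm can recover from $n$ Gaussian observations as the dimension $d$ grows, at a level whose contour has fixed probability $\Phi(z)$. When every subset is examined, the best candidate has excess mass $\Phi\big(z-\sqrt{d/(8e)}\;n^{-4/d}\big)+o_p(1)$. The search therefore finds nothing until $n^{8/d}$ is of order $d$, although the exact maximizer succeeds once $n/d^2\to\infty$. No other affine equivariant fit to $d+1$ points does better asymptotically. For subsets of any size $k$, the best of $\exp(o(d^2))$ equivariant fits is asymptotically no better than the mean and covariance of a single subset, which recover all of the excess mass exactly when $k/d^{3/2}\to\infty$. For polynomial $n\ge d^3$, the exhaustively resampled minimum-volume ellipsoid is too large by a factor $d^{d/4+o(d)}$.

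**keywords:** contour estimation, minimum volume ellipsoid, elemental subsets, affine equivariance, Wishart distribution, random simplex, lower bounds.

## 1 Introduction

Hartigan (1987) and Müller and Sawitzki (1991) estimate a contour of a density by maximizing, over a class of sets, the empirical version of the excess mass

$$J(E)=P(E)-\alpha V(E),\tag{1}$$

where $V$ is volume. Nolan (1991) takes the class to be the ellipsoids in $\mathbb R^d$. She shows that, for elliptical densities in fixed dimension, the maximizer converges at the rate $n^{-1/3}$. Exact maximization is expensive, so she also adapts the resampling algorithm of Rousseeuw and Leroy (1987). It draws $d+1$ observations, forms the ellipsoid given by their mean and covariance, inflates or deflates it to the best size, and keeps the best result of $m$ such draws.

In this paper we determine how far that algorithm can be improved by more draws, by a better fit to each subset, or by larger subsets. The data are Gaussian, $d\to\infty$, and the $\alpha$-contour has fixed probability $\Phi(z)$, where $\Phi$ is the standard normal distribution function. The largest possible excess mass then tends to $\Phi(z)$. We show that the best candidate among all $\binom n{d+1}$ subsets has excess mass

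$$\Phi\Big(z-\sqrt{\tfrac{d}{8e}}\;n^{-4/d}\Big)+o_p(1).\tag{2}$$

Thus the algorithm needs roughly $d^{d/8}$ observations, however much computing is available. The exact maximizer needs only $n/d^2\to\infty$. No other affine equivariant fit to $d+1$ points improves on (2). Larger subsets do help, but with $\exp(o(d^2))$ draws their size must be of order $d^{3/2}$ at least.

Earlier limit theory, including Kim and Pollard (1990), Davies (1992) and Berthet and Einmahl (2022), concerns the optimizer over the whole class of sets in fixed dimension. In robust estimation, the number of draws is customarily chosen so that one subset is likely to be free of outliers; see Van Aelst and Rousseeuw (2009). Our data have no outliers, so that criterion is met by a single draw.

The closest earlier work is that of Hawkins and Olive (2002). They show, mainly for regression, that resampling generally lowers the rate of consistency of the estimator it approximates, and they stress the cost in high dimensions. Adrover and Bianco (1995) study the order of convergence of resampled regression estimates. Gao, Shan, Srinivas and Vijayaraghavan (2025a, 2025b) give polynomial-time approximations and hardness results for small ellipsoids under arbitrary distributions. We know of no earlier threshold like (2). The obstacle here is statistical: below the threshold, no subset of the sample has the right shape.

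A rough calculation explains the exponent. Let $P$ be standard normal, and consider a centered ellipsoid with matrix $e^H$, where $H$ is symmetric with trace zero. The quadratic form $X'e^{-H}X$ has mean about $d+\frac12\operatorname{tr}H^2$ and standard deviation about $\sqrt{2d}$. To hold appreciable mass at the volume of the contour, the ellipsoid must have $\operatorname{tr}H^2=O(\sqrt d)$. A typical simplex has $\operatorname{tr}H^2$ of order $d$. All $d^2/2$ coordinates of $H$ must therefore shrink by a factor $d^{-1/4}$, which has probability about $d^{-d^2/8}$. There are about $n^d$ simplices, and the two numbers balance at $n=d^{d/8}$.

Two points separate this calculation from a proof. An upper bound must cover every equivariant fit, including fits with a few extreme axes. A matching lower bound must control the dependence among overlapping simplices. The second problem resembles that of cliques in a random graph (Bollobás and Erdős, 1976). We treat it by weighting simplices by a power of their volume, as in Miles (1971), and by size-biasing, as in Lyons, Pemantle and Peres (1995).

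Section 2 contains the notation and a consistency result for the exact maximizer. Section 3 defines the algorithms. The thresholds are stated in Section 4, and Section 5 treats the minimum-volume ellipsoid at smaller sample sizes. The theorems are proved in Section 6.

## 2 The Set-up

Let $X_1,\dots,X_n$ be independent observations from a nondegenerate Gaussian distribution $P$ on $\mathbb R^d$, with density $p$ and empirical distribution $P_n$. All limits are taken as $d\to\infty$, and $n$ depends on $d$. Fix $\gamma=\Phi(z)\in(0,1)$, and choose $\alpha$ so that $E_0=\{p\ge\alpha\}$ has probability $\gamma$. Then $E_0$ maximizes (1) over all sets. Write $J_n=P_n-\alpha V$.

Every procedure below is affine equivariant, so we take $P$ to be standard normal. The contour $E_0$ is then a ball of radius $r_0$. The central limit theorem and Stirling's formula give

$$r_0^2=d+z\sqrt{2d}+o(\sqrt d),\qquad \alpha V(E_0)=\frac{(r_0^2/2)^{d/2}e^{-r_0^2/2}}{\Gamma(d/2+1)}\asymp d^{-1/2}.\tag{3}$$

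In particular $J(E_0)\to\gamma$.

**Definition:** *A shape is a positive definite matrix with determinant one. The shape of a positive definite matrix $W$ is $\widetilde W=W/(\det W)^{1/d}$. For a center $\mu$, a shape $\Sigma$ and a radius $r\ge0$, put*

$$E(\mu,\Sigma,r)=\{x:(x-\mu)'\Sigma^{-1}(x-\mu)\le r^2\},\qquad \Delta(\Sigma)=\frac{\operatorname{tr}\Sigma^{-1}-d}{\sqrt{2d}}.\quad\square$$

The volume of $E(\mu,\Sigma,r)$ is $(r/r_0)^dV(E_0)$. The arithmetic-geometric mean inequality gives $\Delta(\Sigma)\ge0$.

**Consistency:** *Suppose $n/d^2\to\infty$. Let $\widehat E$ maximize $J_n$ over a collection $\mathcal C$ of ellipsoids, which may depend on the data. Then $J(\widehat E)$ and $J_n(\widehat E)$ both equal $\sup_{\mathcal C}J+o_p(1)$.*

**Proof:** Ellipsoids are positivity sets of quadratic polynomials, so their Vapnik-Červonenkis dimension is at most $\binom{d+2}2$ (Dudley, 1978). For a class of dimension $v$, the expectation of $\sup|P_n-P|$ is at most an absolute constant times $\sqrt{v/n}$ (Vershynin, 2018, Section 8.3). Hence

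$$\sup_E|J_n(E)-J(E)|=\sup_E|P_n(E)-P(E)|=o_p(1).\quad\square\tag{4}$$

When $\mathcal C$ contains all ellipsoids, this says that the exact empirical excess-mass ellipsoid has excess mass $\gamma+o_p(1)$.

## 3 Resampling Algorithms

**Definition:** *Let $k\ge d+1$. A $k$-point rule is a measurable map that assigns a center $\mu$ and a shape $\Sigma$ to each $k$-tuple of points that affinely spans $\mathbb R^d$. It is required to be affine equivariant: when the points are transformed by a nonsingular map $x\mapsto Ax+b$, the center becomes $A\mu+b$ and the shape becomes that of $A\Sigma A'$. The covariance rule uses the mean of the points and the shape of their covariance matrix.* $\square$

Another example is the smallest ellipsoid that covers the $k$ points.

Draw $m$ subsets of size $k$ from $\{1,\dots,n\}$, uniformly and independently of each other and of the data. We write $m=\infty$ when all subsets are used. Both $k$ and $m$ may depend on $d$. The number of distinct subsets is at most

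$$N=\min\Big\{m,\binom nk\Big\}.$$

Apply the rule to each subset. The *candidates* are the resulting ellipsoids $E(\mu,\Sigma,r)$, for all $r\ge0$. The algorithm returns a candidate $\widehat E$ that maximizes $J_n$. Nolan's algorithm is the covariance rule with $k=d+1$; allowing $r=0$ only ensures that the maximum is nonnegative.

Let $J^*$ be the supremum of $J$ over the candidates. Let $J^{**}$ be its supremum over all ellipsoids that have one of the candidate shapes, with any center and radius. Then

$$0\le J^*\le J^{**}\le\gamma.$$

Always $J(\widehat E)\le J^*$. If $n/d^2\to\infty$, both the true and the empirical excess mass of $\widehat E$ equal $J^*+o_p(1)$. A bound on $J^{**}$ also applies to algorithms that use the whole sample to adjust the center.

Algorithms that alter the shapes after drawing them are not covered. These include the averaging method of Croux and Haesbroeck (1997) and the concentration steps of Rousseeuw and Van Driessen (1999).

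## 4 Thresholds for the Excess Mass

The first result treats subsets of the smallest possible size.

**4.1. Theorem:** *Suppose*

*(i) $P$ is Gaussian, its $\alpha$-contour has fixed probability $\Phi(z)$, and $d\to\infty$;*

*(ii) $k=d+1\le n$ and $1\le m\le\infty$.*

*Then, for every $k$-point rule,*

$$J^{**}\le\Phi\Big(z-\sqrt{\tfrac d{8e}}\;N^{-4/d^2}\Big)+o_p(1).\tag{5}$$

*For the covariance rule, both $J^*$ and $J^{**}$ equal the right side of (5).* $\square$

For exhaustive search, $N^{4/d^2}/n^{4/d}=\exp\{4d^{-2}\log n+O(d^{-1}\log d)\}$. This ratio tends to one when $\log n\le d^{3/2}$. For larger $n$, both (2) and the right side of (5) tend to $\gamma$. Formula (2) follows. In particular, for the covariance rule with $m=\infty$,

$$J^*\to0\iff n^{8/d}/d\to0,\qquad\qquad J^*\to\gamma\iff n^{8/d}/d\to\infty,$$

with convergence in probability. An unlimited sample does not make the algorithm practical, because $J^*\to\gamma$ also requires $m^{8/d^2}/d\to\infty$.

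The next result allows subsets of any size.

**4.2. Theorem:** *Suppose (i) holds, $d+1\le k\le n$ and $1\le m\le\infty$. Let $y\in(0,1]$ solve*

$$y-1-\log y=4d^{-2}\log N.$$

*Then, for every $k$-point rule,*

$$J^{**}\le\Phi\Big(z-\frac{y\,d^{3/2}}{\sqrt8\,k}\Big)+o_p(1).\quad\square\tag{6}$$

The entire benefit of searching appears in the factor $y$, which stays near one until $\log N$ is of order $d^2$.

**4.3. Corollary:** *Suppose, in addition, that $\log m=o(d^2)$ or $\log n=o(\sqrt d)$. Then, for every $k$-point rule,*

$$J^{**}\le\Phi\Big(z-\frac{d^{3/2}}{\sqrt8\,k}\Big)+o_p(1).$$

*For the covariance rule with a single draw, $J^*$ equals the right side.*

**Proof:** Pass to a subsequence along which $k/d^{3/2}$ has a limit in $[0,\infty]$. If the limit is infinite, the upper bound is trivial. Otherwise $\log N\le\min(\log m,k\log n)=o(d^2)$, so $y\to1$ in (6).

Now consider a single draw. If the limit is zero, use $J^*\ge0$. Otherwise the mean of the subset has norm $o_p(1)$, its scatter matrix is Wishart with $k-1$ degrees of freedom, and Lemma 6.3 below gives the matching lower bound. $\square$

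With $k=n$ and $m=1$, the corollary applies to every affine equivariant estimator of the ellipsoid. None can recover the full excess mass unless $n/d^{3/2}\to\infty$. The shape of the full sample covariance, which Nolan uses in her third algorithm, attains the bound when given the best radius.

We do not claim that (6) is attained for $k>d+1$ outside the range of the corollary.

## 5 Other Sample Sizes

Below the threshold the excess mass is $o_p(1)$, and volume is a more informative measure of error. Let $\check E$ be the smallest candidate that contains at least $\gamma n$ observations. This is the resampled minimum-volume ellipsoid of Rousseeuw and Leroy (1987), which is an intermediate step in Nolan's algorithm. Put

$$R=\big(V(\check E)/V(E_0)\big)^{1/d}.$$

For the exact minimum-volume ellipsoid, (3) and (4) show that the corresponding ratio tends to one in probability when $n/d^2\to\infty$.

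**5.1. Theorem:** *Suppose (i) holds, the covariance rule is used with $k=d+1$ and $m=\infty$, and $d^3\le n\le e^d$. There are positive constants $c$ and $C$, depending only on $\gamma$, such that with probability tending to one*

$$c\Big(\frac d{\log n}\Big)^{1/4}\le R\le C\Big(\frac{d\log d}{\log n}\Big)^{1/4}.\quad\square$$

The two bounds differ by a factor of order $(\log d)^{1/4}$, which we have not removed. For polynomial $n\geq d^3$ they give $V(\check E)/V(E_0)=d^{d/4+o(d)}$.

## 6 Proofs of Theorems 4.1, 4.2 and 5.1

Below, $\xi$ is a standard normal vector, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Constants may depend on $\gamma$ and on quantities declared fixed, but not on $d$, $n$, $k$, $m$ or the rule. We write $W_d(\nu)$ for the Wishart distribution with $\nu$ degrees of freedom and identity scale. The standard facts about it that we use are in Muirhead (1982, Chapters 2 and 3).

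Let $\Gamma_d(s)=\pi^{d(d-1)/4}\prod_{i=0}^{d-1}\Gamma(s-i/2)$ and $\phi(s)=s+(1-s)\log(1-s)$. Stirling's formula, applied to each factor, gives for real $\nu\ge d$

$$\log\Gamma_d(\nu/2)=\frac{d\nu}2\log\frac\nu{2e}+\frac{d(d-1)}4\log\frac{2\pi}\nu+\frac\nu2\sum_{i=0}^{d-1}\phi(i/\nu)+O(d\log\nu).$$

The function $\phi$ is increasing on $[0,1]$ and $0\le\phi(s)\le s^2$. Comparing the sum with an integral gives

$$\log\Gamma_d(\nu/2)=\frac{d\nu}2\log\frac\nu{2e}+\frac{d^2}4\log\frac{2\pi}\nu+d^2h(d/\nu)+O(d\log\nu),\tag{7}$$

where $h(x)=(2x^2)^{-1}\int_0^x\phi$. Note that $h\ge0$, $h(0+)=0$ and $h(1)=1/8$.

The first lemma describes the shapes that can carry excess mass. It separates out the extreme axes, because a few of them can make $\Delta(\Sigma)$ large without removing all of the mass.

**6.1. Lemma:** *Fix $t>0$ and $\epsilon>0$, and put $\delta=d^{-1/8}$. There is a constant $C$ such that the following holds for large $d$. If $J(E(\mu,\Sigma,r))>\Phi(z-t)+\epsilon$, then the eigenvalues $a_i$ of $\log\Sigma^{-1}$ satisfy*

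$$\sum_i\min(a_i^2,|a_i|)\le C\sqrt d\qquad\text{and}\qquad\sum_{|a_i|\le\delta}a_i^2\le t\sqrt{8d}.\tag{8}$$

**Proof:** Put $\lambda_i=e^{a_i}$, and note that $\sum a_i=0$. Positive excess mass requires $\alpha V(E)<1$. By (3), this gives $r^2\le r_0^2+O(\log d)$. A translate of a symmetric convex set has no more Gaussian measure than the set itself (Anderson, 1955). Therefore

$$\Phi(z-t)+\epsilon<\mathbf P\Big\{\sum\lambda_i\xi_i^2\le r^2\Big\}.\tag{9}$$

For $\theta>0$, the right side is at most $e^{\theta r^2/2}\prod(1+\theta\lambda_i)^{-1/2}$. Take $\theta=d^{-1/2}$ and $f(a)=\log(1+\theta e^a)$. Then $\sum f(a_i)\le\theta d+O(1)$, while $df(0)\ge\theta d-\frac12$. Hence

$$\sum_i\big[f(a_i)-f(0)-f'(0)a_i\big]=O(1).$$

The function $f$ is convex, and $f''\ge c\theta$ on $[-1,1]$. Each term is thus at least $\frac12c\theta\min(a_i^2,|a_i|)$. This proves the first part of (8).

Keeping only the $i$th term in (9) gives $\epsilon\le r/\sqrt{\lambda_i}$. So $a_i\le2\log d$ for large $d$. Put $\lambda_i'=\min(\lambda_i,d^{1/8})$. For large $d$ we have $\lambda_i'-1-a_i\ge0$ for every $i$, and $\lambda_i'-1-a_i\ge e^{-\delta}a_i^2/2$ when $|a_i|\le\delta$. If the second part of (8) fails, then

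$$\sum(\lambda_i'-1)\ge e^{-\delta}t\sqrt{2d}.$$

The first part gives $\sum(\lambda_i'-1)^2=O(d^{3/4})$. Consequently

$$\sum\lambda_i\xi_i^2\ \ge\ \sum\lambda_i'\xi_i^2\ \ge\ |\xi|^2+e^{-\delta}t\sqrt{2d}+\zeta,$$

where $\zeta=\sum(\lambda_i'-1)(\xi_i^2-1)$ has mean zero and variance $O(d^{3/4})$. By (3), the probability in (9) is then at most $\Phi(z-t)+o(1)$, uniformly in the ellipsoid. This is a contradiction. $\square$

Let $\mathcal A$ be the set of shapes that satisfy (8). Membership in $\mathcal A$ depends only on eigenvalues.

**6.2. Lemma:** *With $t$ and $\epsilon$ fixed as above, put $\nu=k-1$, $\nu'=d^{3/2}/(\sqrt8\,t)$ and $x=\nu/\nu'$. Suppose $x<1$. The shape $\Sigma$ that any $k$-point rule assigns to $k$ independent observations satisfies*

$$\log\mathbf P\{\Sigma\in\mathcal A\}\le-\frac{d^2}4\big[x-1-\log x+4h(d/\nu)\big]+o(d^2).$$

**Proof:** Write $dW=\prod_{i\le j}dW_{ij}$. The measure $(\det W)^{-(d+1)/2}dW$ on positive definite matrices is invariant under $W\mapsto AWA'$. In the coordinates $W=e^s\Sigma$ it therefore factors as $ds\,\omega(d\Sigma)$, where $\omega$ is invariant under congruence by matrices of determinant one.

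Integrate $s$ out of the $W_d(\nu)$ density. This shows that $\widetilde W$ has $\omega$-density

$$\frac{(\operatorname{tr}\Sigma/d)^{-d\nu/2}}{Z(\nu)},\qquad Z(\nu)=\frac{d^{d\nu/2}\,\Gamma_d(\nu/2)}{\Gamma(d\nu/2)}.$$

The formula holds for every real $\nu\ge d$. By (7),

$$\log Z(\nu)=\frac{d^2}4\log\frac{2\pi}\nu+d^2h(d/\nu)+O(d\log\nu).\tag{10}$$

We first reduce an arbitrary rule to this density. Let $Y$ be the $d\times\nu$ matrix formed from $\nu$ orthonormal contrasts of the $k$ observations. Its entries are independent standard normals. By translation invariance, the shape assigned by the rule is a function $T(Y)$. The matrix $W=YY'$ has distribution $W_d(\nu)$ and is independent of $W^{-1/2}Y$. Equivariance gives

$$T(Y)=\widetilde W^{1/2}M\,\widetilde W^{1/2},\qquad M=T(W^{-1/2}Y).$$

This matrix has the same eigenvalues as $M^{1/2}\widetilde WM^{1/2}$. Given $M$, the latter has $\omega$-density $(\operatorname{tr}(M^{-1}\Sigma)/d)^{-d\nu/2}/Z(\nu)$. Apply Hölder's inequality with exponents $1/(1-x)$ and $1/x$, and use the invariance of $\omega$ to remove $M$:

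$$\mathbf P\{T(Y)\in\mathcal A\}\le\omega(\mathcal A)^{1-x}\,Z(\nu')^x/Z(\nu).\tag{11}$$

It remains to bound $\omega(\mathcal A)$. The set $\{e^s\Sigma:\Sigma\in\mathcal A,\ 0\le s\le1/d\}$ has invariant measure $\omega(\mathcal A)/d$. Write its elements as $e^H$. In an eigenbasis, the differential of the matrix exponential multiplies each entry by a divided difference of the exponential function. It follows that the invariant measure is

$$\prod_{i<j}\frac{\sinh((a_i-a_j)/2)}{(a_i-a_j)/2}\,dH.$$

By (8) and the Cauchy-Schwarz inequality, $\sum|a_i|=O(d^{3/4})$. Since $\sinh(u)/u\le e^{|u|}$, the product is at most $\exp O(d^{7/4})$.

Split the eigenvalues of $\log\Sigma$ according to whether $|a_i|\le\delta$, and write $H=sI+H_1+H_2$. Then

$$\|sI\|_F\le1,\qquad \|H_1\|_F^2\le t\sqrt{8d}=d^2/\nu'.$$

The matrix $H_2$ is a sum of $O(d^{3/4})$ matrices $\pm vv'$ with $|v|\le\sqrt d$. Round each $v$ to a $d^{-3}$-net of that ball. This changes $H_2$ by at most one in Frobenius norm, and leaves $\exp O(d^{7/4}\log d)$ possibilities. The set of matrices $H$ is therefore covered by that many Frobenius balls of radius $\rho=d/\sqrt{\nu'}+2$.

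Let $q=d(d+1)/2$, and let $v_q$ be the volume of the unit ball in $\mathbb R^q$. Each covering ball has $dH$-measure $2^{-d(d-1)/4}v_q\rho^q$, whose logarithm is $\frac{d^2}4\log(2\pi e\rho^2/d^2)+O(d\log d)$. As $d/\sqrt{\nu'}\to\infty$,

$$\log\omega(\mathcal A)\le\frac{d^2}4\log\frac{2\pi e}{\nu'}+o(d^2).$$

Substitute this and (10) into (11), noting that $h(d/\nu')\to0$. $\square$

**Proof of Theorem 4.2:** Put $\tau_d=yd^{3/2}/(\sqrt8k)$, and pass to a subsequence along which $\tau_d\to\tau\in[0,\infty]$. If $\tau=0$, use $J^{**}\le\gamma$. Otherwise fix $0<t<\tau$ and $\epsilon>0$.

There is a fixed $\theta<1$ such that, for large $d$, the number $x$ of Lemma 6.2 is at most $\theta y$. The function $\Psi(u)=u-1-\log u$ decreases on $(0,1]$, so

$$\Psi(x)-\Psi(y)\ge-\log\theta-(1-\theta)y\ge\Psi(\theta)>0.$$

Condition on the draws, which select at most $N=\exp(d^2\Psi(y)/4)$ distinct subsets. The probability that some candidate shape lies in $\mathcal A$ is at most $\exp\{-d^2\Psi(\theta)/4+o(d^2)\}$. By Lemma 6.1, $J^{**}\le\Phi(z-t)+\epsilon$ with probability tending to one. Let $t\uparrow\tau$ and $\epsilon\downarrow0$. $\square$

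**Proof of (5):** Repeat the argument with $\tau_d=\sqrt{d/(8e)}\,N^{-4/d^2}$. Now $\nu=d$, $x=t\sqrt{8/d}\to0$ and $4h(1)=1/2$. The logarithm of the union bound is at most

$$\log N+\frac{d^2}4\Big[\log x+\frac12+o(1)\Big]=\frac{d^2}4\Big[\log\frac t{\tau_d}+o(1)\Big],$$

which tends to $-\infty$. $\square$

We turn to the existence of good candidates.

**6.3. Lemma:** *(a) Fix $K\ge1$ and $t\ge0$. Uniformly over $|\mu|\le K$, $\|\Sigma^{-1}\|\le K$ and $\Delta(\Sigma)\le t$,*

$$J(E(\mu,\Sigma,r_0))\ge\Phi(z-t)-o(1).$$

*(b) If $W\sim W_d(\nu)$, where $\nu$ is an integer and $\nu/d\to\infty$, then*

$$\|W/\nu-I\|=o_p(1),\qquad\Delta(\widetilde W)=(1+o_p(1))\frac{d^{3/2}}{\sqrt8\,\nu}.$$

**Proof:** (a) The eigenvalues of $\Sigma^{-1}$ satisfy

$$\sum(\lambda_i-1)^2\le2K^2\sum(\lambda_i-1-\log\lambda_i)=O(\sqrt d).$$

Hence $(\xi-\mu)'\Sigma^{-1}(\xi-\mu)-|\xi|^2$ has mean at most $t\sqrt{2d}+O(1)$ and variance $O(\sqrt d)$. Now use (3).

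(b) The singular values of a $d\times\nu$ standard Gaussian matrix lie within $\sqrt d+u$ of $\sqrt\nu$, except with probability at most $2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). This gives the first assertion.

Put $U=W/\nu-I$. Then $\operatorname{tr}U=O_p(\sqrt{d/\nu})$ and $\mathbf E\operatorname{tr}U^2=d(d+1)/\nu$. Each entry of $U$ has fourth moment $O(\nu^{-2})$, and entries with disjoint pairs of indices are independent. So $\operatorname{tr}U^2$ has variance $O(d^3/\nu^2)$, and $\operatorname{tr}U^2=(1+o_p(1))d^2/\nu$.

The mean of the eigenvalues of $\log(I+U)$ is $O_p((d\nu)^{-1/2}+d/\nu)$. Subtracting it changes their sum of squares by $o_p(d^2/\nu)$. The eigenvalues $a_i$ of $\log\widetilde W^{-1}$ therefore satisfy $\max|a_i|=o_p(1)$ and $\sum a_i^2=(1+o_p(1))d^2/\nu$. Finally,

$$\sqrt{2d}\,\Delta(\widetilde W)=\sum(e^{a_i}-1-a_i)=\Big(\frac12+o_p(1)\Big)\sum a_i^2.\quad\square$$

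We will choose $d$ vertices of the simplex first, and the last vertex afterwards. For $x_1,\dots,x_d\in\mathbb R^d$, let $X$ be the matrix with these columns and let $G=X'X$. For a positive integer $a$, define

$$L=(\det G)^{a/2}\exp\Big(-\frac{a}{2d}\operatorname{tr}G\Big)\Big/c(a),$$

where $c(a)$ makes $\mathbf EL=1$ for independent standard normal columns. Let $Q$ be the distribution with density $L$ relative to that of the independent columns. Multiplying the $W_d(d)$ density by $L$ shows that

$$(1+a/d)\,G\sim W_d(d+a)\quad\text{under }Q.\tag{12}$$

Let $g_i$ be the distance from $x_i$ to the span of $x_1,\dots,x_{i-1}$, so that $\det G=\prod g_i^2$. Put $r=d-i+1$. Given the earlier columns, $g_i^2$ and $|x_i|^2-g_i^2$ are independent chi-square variables with $r$ and $d-r$ degrees of freedom. Thus $L=\prod\ell_i$, where $\ell_i=g_i^ae^{-a|x_i|^2/(2d)}/c_i(a)$ has mean one and is independent of the earlier columns. Here

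$$c_i(a)=2^{a/2}\Big(1+\frac ad\Big)^{-(d+a)/2}\frac{\Gamma((r+a)/2)}{\Gamma(r/2)},\qquad c(a)=\prod_ic_i(a).\tag{13}$$

These formulas define $c_i(a)$ and $c(a)$ for all real $a>0$.

The next lemma says that overlaps between subsets cost only a polynomial factor in the sample size. It uses a moment of order $1+\epsilon$, because the second moment would lose the constant in (2).

**6.4. Lemma:** *Fix $0<\epsilon\le1$ and put $D=\epsilon^{-1}\log\mathbf EL^{1+\epsilon}$. Suppose*

*(i) $\mathcal G$ is a measurable set of $d$-tuples, invariant under reordering, with $Q(\mathcal G)\ge1/2$;*

*(ii) $\eta=d\,(d\,e^{D/d}/n)^\epsilon\to0$.*

*Then, with probability tending to one, a proportion at least $c_\epsilon e^{-D}$ of the $d$-subsets of $X_1,\dots,X_n$ lie in $\mathcal G$. The constant $c_\epsilon>0$ depends only on $\epsilon$.*

**Proof:** By (13), the part of $\log\mathbf E\ell_i^{1+\epsilon}$ that depends on $r$ is

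$$\log\Gamma\Big(\frac{r+(1+\epsilon)a}2\Big)+\epsilon\log\Gamma\Big(\frac r2\Big)-(1+\epsilon)\log\Gamma\Big(\frac{r+a}2\Big).$$

The digamma function is concave, so this expression is nonincreasing in $r$. Hence $\mathbf E\ell_i^{1+\epsilon}$ is nondecreasing in $i$. For a set $A$ of $j$ columns, let $L_A$ be the conditional expectation of $L$ given those columns. By the symmetry of $L$, it is distributed as $\ell_1\cdots\ell_j$. Therefore

$$\mathbf EL_A^{1+\epsilon}\le e^{\epsilon Dj/d}.\tag{14}$$

Markov's inequality gives $Q\{L>4^{1/\epsilon}e^D\}\le1/4$. So $\mathcal G'=\mathcal G\cap\{L\le4^{1/\epsilon}e^D\}$ has $Q(\mathcal G')\ge1/4$. Put $f=L1_{\mathcal G'}/Q(\mathcal G')$, and define $f_A$ in the same way as $L_A$. Then $\mathbf Ef=1$ and $f\le4L$.

Let $F$ be the average of $f$ over all $d$-subsets of the sample, and fix one such subset $B$. A uniformly chosen $d$-subset meets $B$ in a given set $A$ with probability at most $(d/n)^{|A|}$. Thus

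$$\mathbf E(F\mid X_B)\le1+\sum_{\emptyset\ne A\subset B}(d/n)^{|A|}f_A.$$

Use, in turn, symmetry, Jensen's inequality, the subadditivity of $u^\epsilon$, and (14):

$$\begin{aligned}\mathbf EF^{1+\epsilon}=\mathbf E\big[f(X_B)F^\epsilon\big]&\le1+\sum_{\emptyset\ne A\subset B}(d/n)^{\epsilon|A|}\,\mathbf Ef_A^{1+\epsilon}\\&\le1+16\sum_{j=1}^d\binom dj(\eta/d)^j\le1+16(e^\eta-1).\end{aligned}$$

Since $\mathbf EF=1$, the nonnegative variable $F^{1+\epsilon}-1-(1+\epsilon)(F-1)$ has expectation tending to zero. It is bounded away from zero on $\{F\le1/2\}$. So $F>1/2$ with probability tending to one. The conclusion follows, because $f$ vanishes off $\mathcal G$ and $f\le4^{1+1/\epsilon}e^D$. $\square$

Now add a vertex $x_0$ to $x_1,\dots,x_d$. Let $\bar x$ be the mean of the $d+1$ points and $S=\sum_{i=0}^d(x_i-\bar x)(x_i-\bar x)'$. Put

$$w=(X')^{-1}\mathbf 1,\qquad\beta=1-w'x_0,\qquad b=-w/\beta,\qquad \Theta=X^{-1}-X^{-1}x_0b',$$

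where $\mathbf 1$ is the vector of ones. Then

$$S^{-1}=bb'+\Theta'\Theta,\qquad\det S=\frac{\beta^2\det G}{d+1}.\tag{15}$$

To see the first identity, note that $b'$ and the rows of $\Theta$ are the gradients of the barycentric coordinates of the simplex. Both sides therefore give the inner product $1_{\{i=j\}}-1/(d+1)$ to the vectors $x_i-\bar x$ and $x_j-\bar x$. For the second, the matrix with columns $(1,x_i')'$ has determinant $\beta\det X$, and its squared determinant is $(d+1)\det S$.

**Proof of Theorem 4.1:** It remains to bound $J^*$ from below for the covariance rule. Pass to a subsequence along which $\tau_d=\sqrt{d/(8e)}\,N^{-4/d^2}$ tends to $\tau$. If $\tau=\infty$, use $J^*\ge0$. Otherwise fix $\tau<t<t'$, and put

$$a=\Big\lceil\frac{d^{3/2}}{\sqrt8\,t}\Big\rceil,\qquad\mathcal G=\Big\{\|G/d-I\|\le\tfrac12,\ \ \Delta(\widetilde G)\le t'\Big\}.$$

By (12) and Lemma 6.3(b), $Q(\mathcal G)\to1$.

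For $a$ of order $d^{3/2}$, (7) and (13) give

$$\log c(a)=\frac{da}2\log\frac de-\frac{d^2}4\Big(\log\frac ad+\frac12\Big)+o(d^2).$$

The term linear in $a$ cancels in $\epsilon D=\log c((1+\epsilon)a)-(1+\epsilon)\log c(a)$. Hence

$$D=\frac{d^2}4\Big[\log\frac ad+\frac12-\frac{\log(1+\epsilon)}\epsilon+o(1)\Big],$$

and

$$\log N-D=\frac{d^2}4\Big[\log\frac t{\tau_d}-1+\frac{\log(1+\epsilon)}\epsilon+o(1)\Big].$$

We can therefore fix $\epsilon>0$ and $\kappa>0$ so that, for large $d$,

$$\log N\ge D+\kappa d^2.\tag{16}$$

Since $N\le n^{d+1}$ and $D\sim\frac18d^2\log d$, it follows that $\log n\ge D/d+\kappa d/2$ for large $d$. In particular $(\log n)/d\to\infty$.

Split the sample into halves of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Lemma 6.4 applies to the first half. With probability tending to one, that half contains at least $c_\epsilon e^{-D}\binom{n_1}d$ subsets in $\mathcal G$.

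For a tuple in $\mathcal G$ we have $\|X^{-1}\|^2\le2/d$ and $2/3\le|w|^2\le2$. Call $x_0$ *admissible* for the tuple if $w'x_0\le-\sqrt d$ and $|x_0|\le3\sqrt d$. A standard normal vector is admissible with probability at least $e^{-3d}$ for large $d$. Indeed, it suffices that its component along $w$ lie in $[-2\sqrt d,-\sqrt{3d/2}\,]$ and that the remaining component have norm at most $2\sqrt d$.

For admissible $x_0$,

$$\sqrt d\le\beta\le6\sqrt d,\qquad |b|=O(d^{-1/2}),\qquad |X^{-1}x_0|=O(1).$$

By (15), $S^{-1}-(XX')^{-1}$ has rank at most three and norm $O(1/d)$. Also $\det S\asymp\det G$ and $\operatorname{tr}G^{-1}\asymp1$. It follows that $\operatorname{tr}\widetilde S^{-1}=(1+O(1/d))\operatorname{tr}\widetilde G^{-1}$. Therefore

$$\Delta(\widetilde S)\le t'+o(1),\qquad\|\widetilde S^{-1}\|=O(1),\qquad|\bar x|\le\frac{\sqrt d\,\|X\|+|x_0|}{d+1}=O(1).$$

By Lemma 6.3(a), this simplex provides a candidate with excess mass at least $\Phi(z-t')-o(1)$. Call such a subset *good*.

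Condition on the first half. Let $u(x)\in[0,1]$ be the proportion of its subsets in $\mathcal G$ for which $x$ is admissible. Then $\mathbf Eu(\xi)\ge e^{-3d}$ and $\operatorname{var}u(\xi)\le\mathbf Eu(\xi)$. By Chebyshev's inequality, the average of $u$ over the second half is at least $e^{-3d}/2$, except with probability at most $4e^{3d}/n_2\to0$.

For large $d$ we have $n_2\binom{n_1}d\ge3^{-d-1}\binom n{d+1}$. So, with probability tending to one, the good subsets form a proportion at least $e^{-D-O(d)}$ of all $(d+1)$-subsets. Since $m\ge N$, (16) shows that the draws include a good subset with probability tending to one. Let $t'\downarrow\tau$. $\square$

**Proof of Theorem 5.1:** We begin with the lower bound. Write $\check E=E(\mu,\Sigma,r)$. By (4), $P(\check E)\ge\gamma/2$ with probability tending to one.

If $p_i\ge0$ and $\sum p_i=1$, then for $u>0$

$$\mathbf P\Big\{\sum p_i\xi_i^2\le u\Big\}\le e^{1/2}\prod(1+p_i/u)^{-1/2}\le\sqrt{eu}.$$

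Together with Anderson's inequality, this gives $r^2\ge c\operatorname{tr}\Sigma^{-1}$. Hence

$$R^2\ge c\operatorname{tr}\Sigma^{-1}/d\ge c.\tag{17}$$

The scatter matrix of a fixed subset is distributed as $YY'$, where $Y$ is a $d\times d$ standard Gaussian matrix. Let $s_1\le\dots\le s_d$ be the singular values of $Y$. Szarek (1991, Theorem 1.2) shows that there are absolute positive constants such that

$$\mathbf P\{c_1j/\sqrt d\le s_j\le c_2j/\sqrt d\}\ge1-C_3e^{-c_3j^2},\qquad 2\le j\le d/2.$$

Put $l=\lceil K\sqrt{d\log n}\,\rceil$, where $K$ is a large absolute constant. If $l>d/2$, then $d/\log n$ is bounded and (17) suffices. Otherwise a union bound shows that, with probability tending to one, Szarek's bounds hold for all $l\le j\le d/2$ and all subsets at once.

On this event put $\lambda_j=d/s_j^2$. Then $\lambda_j\le C(d/j)^2$ for every $j\ge l$, by monotonicity when $j>d/2$. The average $\bar\lambda$ of $\lambda_1,\dots,\lambda_l$ is at least $c(d/l)^2$. Since $\prod_{j\le d}(d/j)\le e^d$, the geometric mean of all the $\lambda_j$ is at most $C\bar\lambda^{\,l/d}$. Their arithmetic mean is at least $(l/d)\bar\lambda$. The ratio of the arithmetic to the geometric mean is $\operatorname{tr}\Sigma^{-1}/d$, so

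$$\frac{\operatorname{tr}\Sigma^{-1}}d\ge c\,\frac ld\Big(\frac dl\Big)^{2(1-l/d)}\ge c'\,\frac dl.$$

With (17), this proves the lower bound.

For the upper bound, take $\epsilon=1$ and $a=\lfloor\sqrt{d\log n/(8\log d)}\rfloor$. Then $2\le a\le d$ for large $d$. In $\log\mathbf E\ell_i^2=\log c_i(2a)-2\log c_i(a)$, the factors of (13) other than the gamma functions make a nonpositive contribution, by the convexity of $u\log u$. The gamma functions contribute a second difference of $\log\Gamma$ with step $a/2$. Because $(\log\Gamma)''(u)\le u^{-1}+u^{-2}$, that difference is at most $3a^2/(2r)$. Summing over $r$ gives, for large $d$,

$$D\le2a^2\log d\le\tfrac14d\log n.$$

Thus $d^2e^{D/d}/n_1\le3d^2n^{-3/4}\to0$, which is condition (ii) of Lemma 6.4 for the first half of the sample.

By (12), the expectations of $G$ and $G^{-1}$ under $Q$ are $dI$ and $\frac{d+a}{d(a-1)}I$. Markov's inequality shows that

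$$\mathcal G=\{\operatorname{tr}G\le6d^2,\ \ \mathbf 1'G\mathbf 1\le6d^2,\ \ \operatorname{tr}G^{-1}\le24d/a\}$$

has $Q(\mathcal G)\ge1/2$. With probability tending to one, the first half of the sample therefore contains a tuple in $\mathcal G$. Choose one without looking at the second half.

For large $d$, a standard normal vector $x_0$ satisfies

$$w'x_0\le-|w|,\qquad|X^{-1}x_0|^2\le20\operatorname{tr}G^{-1},\qquad|x_0|\le2\sqrt d$$

with probability at least $\Phi(-1)-1/20-o(1)>1/10$. So, with probability tending to one, the second half contains such a point.

For the resulting simplex $|b|\le1$, and (15) gives $\operatorname{tr}S^{-1}\le Cd/a$. Also $(\det S)^{1/d}\le\operatorname{tr}S/d\le Cd$ and $|\bar x|\le C$. Consequently

$$\mathbf E\,(\xi-\bar x)'\widetilde S^{-1}(\xi-\bar x)\le(1+|\bar x|^2)\operatorname{tr}\widetilde S^{-1}\le Cd^2/a.$$

By Markov's inequality, a candidate with $r^2\le C'd^2/a$ has probability content at least $(1+\gamma)/2$. By (4), it contains at least $\gamma n$ observations with probability tending to one. Hence $R^2\le C''d/a$, which is the upper bound. $\square$

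## References

Adrover, J., and Bianco, A.M. (1995). Breakdown and asymptotic properties of resampled τ-estimates. Working Paper 95-29, Universidad Carlos III de Madrid.

Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6**: 170-176.

Berthet, P., and Einmahl, J.H.J. (2022). Cube root weak convergence of empirical estimators of a density level set. *Ann. Statist.* **50**: 1423-1446.

Bollobás, B., and Erdős, P. (1976). Cliques in random graphs. *Math. Proc. Cambridge Philos. Soc.* **80**: 419-427.

Croux, C., and Haesbroeck, G. (1997). An easy way to increase the finite-sample efficiency of the resampled minimum volume ellipsoid estimator. *Comput. Statist. Data Anal.* **25**: 125-141.

Davidson, K.R., and Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland. 317-366.

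Davies, L. (1992). The asymptotics of Rousseeuw's minimum volume ellipsoid estimator. *Ann. Statist.* **20**: 1828-1843.

Dudley, R.M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* **6**: 899-929.

Gao, C., Shan, L., Srinivas, V., and Vijayaraghavan, A. (2025a). Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723.

Gao, C., Shan, L., Srinivas, V., and Vijayaraghavan, A. (2025b). Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875.

Hartigan, J.A. (1987). Estimation of a convex density contour in two dimensions. *JASA* **82**: 267-270.

Hawkins, D.M., and Olive, D.J. (2002). Inconsistency of resampling algorithms for high-breakdown regression estimators and a new algorithm (with discussion). *JASA* **97**: 136-159.

Kim, J., and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18**: 191-219.

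Lyons, R., Pemantle, R., and Peres, Y. (1995). Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.* **23**: 1125-1138.

Miles, R.E. (1971). Isotropic random simplices. *Adv. Appl. Probab.* **3**: 353-382.

Muirhead, R.J. (1982). *Aspects of Multivariate Statistical Theory.* New York, NY: Wiley.

Müller, D.W., and Sawitzki, G. (1991). Excess mass estimates and tests for multimodality. *JASA* **86**: 738-746.

Nolan, D. (1991). The excess-mass ellipsoid. *J. Multivariate Anal.* **39**: 348-371. Also Technical Report No. 216, Department of Statistics, University of California, Berkeley.

Rousseeuw, P.J., and Leroy, A.M. (1987). *Robust Regression and Outlier Detection.* New York, NY: Wiley.

Rousseeuw, P.J., and Van Driessen, K. (1999). A fast algorithm for the minimum covariance determinant estimator. *Technometrics* **41**: 212-223.

Szarek, S.J. (1991). Condition numbers of random matrices. *J. Complexity* **7**: 131-149.

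Van Aelst, S., and Rousseeuw, P. (2009). Minimum volume ellipsoid. *WIREs Comput. Stat.* **1**: 71-82.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.
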